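\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Bayes Risk Bound for\\ Preference Estimation under Dynamic Question Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the lower bound of Fukuda and Inoue on the Bayes risk of estimating aggregate preferences from adaptively chosen questions. We generate all responses from one table of independent exponential variables, drawn before the first question is asked. The question design then disappears from the problem, and the bound follows from the variance of an independent sum and one integration by parts. No chain rule for Fisher information is needed, and the constant $4$ in the denominator of the bound improves to $2$. We also give a short proof of their second result, the success probability of the $\epsilon$-greedy question search.
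\end{abstract}

\section{Introduction}

A questionnaire about $n$ products is easier to answer when each question shows only a few of them. It can also be more informative when earlier answers decide which products are shown next. For example, if two products appear nearly tied, the next question may compare those two. It is natural to ask how small the estimation error can be after $T$ such questions.

The main theorem of Fukuda and Inoue \cite[Theorem~1]{FI} bounds this error from below. The difficulty is that adaptively collected observations are dependent. Their proof has three parts. It quotes the multivariate van Trees inequality. It proves that the Fisher information of the history is a sum of conditional informations, by showing that the scores at different times are orthogonal. Finally, it differentiates the choice probabilities to bound each term.

In this paper, we remove the dependence before computing anything. At each time, every alternative receives an exponential clock, whether or not it is presented, and the respondent selects the presented alternative whose clock rings first. Any estimate, under any question design, is then a function of a fixed table of independent clocks and of randomness unrelated to the preferences. We bound the risk of such a function directly. The likelihood of the history is never written down, and no choice probability is differentiated.

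The ingredients have well-known origins. The representation of Luce's choice rule \cite{Luce} by exponential or Gumbel variables is classical \cite{McFadden,Yellott}. The closest earlier argument is the oracle bound of Hajek, Oh, and Xu \cite[Theorem~1]{HOX}. For a nonadaptive assignment of items, they reveal the hidden utilities of the presented items and apply the van Trees inequality with a particular prior. We borrow their oracle and let it reveal the unpresented alternatives too, which is what eliminates adaptivity. This is an instance of the general principle that an experiment able to simulate each available experiment can simulate any adaptive policy; see, for example, \cite[Theorem~2.1]{Song}. Our last step, integration by parts followed by the Cauchy--Schwarz inequality, is the argument of van Trees \cite{vT,GL,GS}, and we carry it out in full. The contribution here is the combination of these ideas into a short proof. No result of the cited works is used without proof.

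\section{System Overview}

The system of \cite{FI} has three blocks: respondents $H$, an estimator $E$, and a question designer $K$. At each time $t=1,\dots,T$, the designer presents a nonempty set $q_t\subseteq\{1,\dots,n\}$, where $n\ge2$. The response $a_t$ is either an element of $q_t$ or a record that no answer was given. We write $y_t=(q_t,a_t)$ and $y_{1:t}=(y_1,\dots,y_t)$. After time $T$, the estimator returns an estimate $\hat\theta$ of the preference vector $\theta$.

A seed $\omega$, independent of $\theta$, collects the auxiliary randomness. It includes the random numbers used by the particle filter and the question search, and those that decide whether a question is answered.

\section{Respondents $H$ and Estimator $E$}

In this section, we state the response model and the condition on the prior. The preference vector $\theta=(\theta_1,\dots,\theta_n)$ is constant in time, its entries sum to $1$, and each entry is at least $\varepsilon>0$.

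\begin{assumption}\label{as:model}
The question $q_t$, and whether it is answered, are measurable functions of $(\omega,y_{1:t-1})$. If it is answered, then
\begin{equation}\label{eq:luce}
\Pr(a_t=i\mid\theta,\omega,y_{1:t-1})=\frac{\theta_i}{\sum_{j\in q_t}\theta_j},\qquad i\in q_t .
\end{equation}
The estimate $\hat\theta\in\mathbb{R}^n$ is a measurable function of $(\omega,y_{1:T})$.
\end{assumption}

This covers Algorithms~1 and~2 of \cite{FI}, and every other randomized design and estimator without direct access to $\theta$.

As in \cite{FI}, we use the coordinates $\phi=(\theta_1,\dots,\theta_{n-1})$, so that $\theta_n=1-\sum_{i<n}\phi_i$. Let $\partial_i=\partial/\partial\phi_i$, and let $D$ be the open simplex $\{\phi:\theta_j>\varepsilon\text{ for }j=1,\dots,n\}$.

\begin{assumption}\label{as:prior}
The prior density $\pi_0(\phi)$ is supported in $\overline D$, continuous on $\overline D$, of class $C^1$ in $D$, and zero on the boundary of $D$.
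\end{assumption}

The hypotheses of \cite{FI} imply Assumption~\ref{as:prior}. There the prior is $C^1$ on the half-space $\sum_i\phi_i<1$ and is confined to $\overline D$ by the condition $\theta_j\ge\varepsilon$, so it vanishes on the boundary of $D$ by continuity.

The Bayes risk and the trace of the Fisher information of the prior are
\[
R=\E|\hat\theta-\theta|^2,\qquad
\tilde I(\pi_0)=\E|\nabla_\phi\log\pi_0|^2 ,
\]
where $\E$ averages over all randomness, including $\phi\sim\pi_0$.

\section{Dynamic Question Designer $K$}\label{sec:designer}

In this section, we recall the $\epsilon$-greedy search of \cite{FI}. It is needed only for Theorem~\ref{th:search}.

The designer seeks the candidate $q^\ast$ with the largest effective expected information gain, which we call its value. The $N$ candidates are split into $M\ge2$ blocks of size $B=N/M\ge2$. The first $M$ iterations evaluate one uniformly chosen representative of each block, and the block with the best representative becomes the exploitation block. Each later iteration independently selects this block with probability $1-\epsilon$, and the union of the other blocks with probability $\epsilon$. It then evaluates a uniformly chosen unevaluated candidate from the selected set. The exploration probability $\epsilon$ is unrelated to $\varepsilon$.

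\section{Theoretical Analysis}

In this section, we first prove the lower bound on the Bayes risk, which is the main result. We then compute the success probability of the search.

\subsection{Lower Bound on Bayes Risk}

\begin{theorem}\label{th:risk}
Under Assumptions~\ref{as:model} and~\ref{as:prior},
\begin{equation}\label{eq:main}
R\ \ge\ \frac{(n-1)^2}{\dfrac{2(n-1)T}{\varepsilon^2}+\tilde I(\pi_0)} .
\end{equation}
\end{theorem}

Theorem~1 of \cite{FI} is the weaker inequality with $4(n-1)T$ in place of $2(n-1)T$. The proof uses one elementary fact, whose one-line verification is in Appendix~\ref{ap:race}.

\begin{lemma}\label{le:race}
Let $Z_j$, $j\in q$, be finitely many independent exponential variables with rates $\lambda_j>0$. Then $Z_i$ is the smallest with probability $\lambda_i/\sum_{j\in q}\lambda_j$.
\end{lemma}

\subsubsection*{Proof of Theorem~\ref{th:risk}}

First, we remove the question design. Given $\theta$, let $X=(X_{t,j})$ be a $T\times n$ table of independent exponential variables, where $X_{t,j}$ has rate $\theta_j$. Take $\omega$ independent of $(\theta,X)$. Whenever $q_t$ is answered, set
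\[
a_t=\operatorname*{arg\,min}_{j\in q_t}X_{t,j}.
\]
The history $y_{1:t-1}$ depends only on $\omega$ and the earlier rows. Hence, given $\theta$, row $t$ is independent of $(\omega,y_{1:t-1})$, and Lemma~\ref{le:race} gives \eqref{eq:luce}. This construction therefore has the same risk as the original system, and in it $\hat\theta$ is a function of $(\omega,X)$. By independence, it suffices to prove \eqref{eq:main} for each fixed $\omega$. So let $\hat\theta=\hat\theta(X)$. We may assume that $R$ and $\tilde I(\pi_0)$ are finite, since otherwise \eqref{eq:main} is trivial.

Second, we compute a variance. The joint density of $(\phi,X)$ is
\[
f(\phi,x)=\pi_0(\phi)\prod_{t=1}^T\prod_{j=1}^n\theta_je^{-\theta_jx_{t,j}} .
\]
For $i<n$, only $\theta_i$ and $\theta_n$ depend on $\phi_i$, so
\[
S_i:=\partial_i\log f(\phi,X)
=\partial_i\log\pi_0+\sum_{t=1}^T\Bigl(\frac1{\theta_i}-X_{t,i}\Bigr)-\sum_{t=1}^T\Bigl(\frac1{\theta_n}-X_{t,n}\Bigr).
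\]
Given $\theta$, the first term is constant. The other $2T$ terms are independent, with mean zero and variance $\theta_i^{-2}$ or $\theta_n^{-2}$, each at most $\varepsilon^{-2}$. Thus
\begin{equation}\label{eq:variance}
\sum_{i<n}\E S_i^2\le\tilde I(\pi_0)+\frac{2(n-1)T}{\varepsilon^2}.
\end{equation}

Finally, we integrate by parts in $\phi_i$:
\begin{equation}\label{eq:parts}
\E[(\hat\theta_i-\theta_i)S_i]
=\iint(\hat\theta_i(x)-\phi_i)\,\partial_if\,d\phi\,dx
=\iint f\,d\phi\,dx=1 .
\end{equation}
The first equality holds because $f\ge0$ forces $\partial_if=0$ at the zeros of $f$ in $D$. The integrand is absolutely integrable since $R$ and $\E S_i^2$ are finite, so we may integrate in $\phi_i$ first. There is no boundary term, because each line in that direction that meets $D$ does so in an interval at whose ends $f$ vanishes. Summing \eqref{eq:parts} over $i<n$ and applying the Cauchy--Schwarz inequality gives
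\[
(n-1)^2\le R\sum_{i<n}\E S_i^2 .
\]
Together with \eqref{eq:variance}, this proves \eqref{eq:main}. \hfill$\square$

\begin{remark}
The proof bounds the risk of every function of $(\omega,X)$. Hence \eqref{eq:main} also holds for any question format whose answer is determined by the clocks. Examples are selecting the group that contains the earliest clock, selecting the two earliest of three alternatives, and ranking all $n$ alternatives under the Plackett--Luce model.
\end{remark}

\subsection{Success Probability of the $\epsilon$-Greedy Strategy}

Let $P_{\mathrm{success}}$ be the probability that the search of Section~\ref{sec:designer} evaluates $q^\ast$ within $\tau$ iterations. Number the blocks so that the first contains $q^\ast$. Let $V_m$ be the value of the representative of block $m$, and let $F$ be the event that $q^\ast$ is not a representative.

\begin{assumption}\label{as:gumbel}
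Given $F$, the values $V_1,\dots,V_M$ are independent Gumbel variables with scale $\beta>0$. The location is $\mu_1$ for $V_1$ and $\mu_0$ for the others.
\end{assumption}

This is Assumption~2 of \cite{FI} in the form in which it is used there. Independence is invoked in the proof of their Lemma~3. Conditioning on $F$ is implicit in the proof of their Theorem~2, which applies that lemma after the first $M$ iterations have missed $q^\ast$.

\begin{lemma}\label{le:gumbel}
Under Assumption~\ref{as:gumbel} and given $F$, the first block is the exploitation block with probability $\gamma=e^d/(e^d+M-1)$, where $d=(\mu_1-\mu_0)/\beta$.
\end{lemma}

Appendix~\ref{ap:gumbel} deduces this from Lemma~\ref{le:race}.

\begin{theorem}\label{th:search}
Under Assumption~\ref{as:gumbel}, for every integer $\tau\in[M,\,N/M+M-1]$,
\begin{equation}\label{eq:search}
P_{\mathrm{success}}=\frac MN+\Bigl(1-\frac MN\Bigr)(\tau-M)
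\left(\frac{M(1-\epsilon)\gamma}{N-M}+\frac{M\epsilon(1-\gamma)}{(M-1)(N-M)}\right).
\end{equation}
\end{theorem}

Since $(M-1)(N-M)=NM-N-M(M-1)$, this is the formula of \cite[Theorem~2]{FI}.

\subsubsection*{Proof of Theorem~\ref{th:search}}

The first $M$ iterations find $q^\ast$ with probability $1/B=M/N$. They leave two pools of unevaluated candidates: $B-1$ in the exploitation block and $(M-1)(B-1)$ outside it. Since $\tau-M\le B-1$, no later iteration meets an empty pool. The expected numbers of draws from the two pools are $(\tau-M)(1-\epsilon)$ and $(\tau-M)\epsilon$. Draws are uniform and without replacement, so by symmetry a given member of the respective pool is drawn with probability
\[
\frac{(\tau-M)(1-\epsilon)}{B-1}
\qquad\text{or}\qquad
\frac{(\tau-M)\epsilon}{(M-1)(B-1)} .
\]
Given $F$, Lemma~\ref{le:gumbel} places $q^\ast$ in the first pool with probability $\gamma$ and in the second with probability $1-\gamma$. Substituting $B-1=(N-M)/M$ gives \eqref{eq:search}. \hfill$\square$

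\section{Conclusion}

This paper reproved the Bayes risk bound of Fukuda and Inoue, with a better constant, for every adaptive design and every estimator. Drawing a clock for each alternative in advance replaced the dependent history by independent variables, so that only a variance computation and an integration by parts remained. The same fact about exponential clocks, combined with a symmetry argument, gave the success probability of their $\epsilon$-greedy search.

\appendix

\section{Appendix: Proof of Lemma~\ref{le:race}}\label{ap:race}

Ties have probability zero. Conditioning on $Z_i=z$, the probability in question is
\[
\int_0^\infty\lambda_ie^{-\lambda_iz}\prod_{j\in q\setminus\{i\}}e^{-\lambda_jz}\,dz=\frac{\lambda_i}{\sum_{j\in q}\lambda_j}.
\]

\section{Appendix: Proof of Lemma~\ref{le:gumbel}}\label{ap:gumbel}

A Gumbel variable $V$ with location $\mu$ and scale $\beta$ satisfies $\Pr(V\le v)=\exp(-e^{-(v-\mu)/\beta})$, so $e^{-V/\beta}$ is exponential with rate $e^{\mu/\beta}$. The value $V_1$ is the largest exactly when $e^{-V_1/\beta}$ is the smallest. By Lemma~\ref{le:race}, given $F$ this has probability
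\[
\frac{e^{\mu_1/\beta}}{e^{\mu_1/\beta}+(M-1)e^{\mu_0/\beta}}=\frac{e^d}{e^d+M-1}.
\]

\end{document}
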